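# Model Selection for Off-policy Evaluation: One Selector Is Near-Minimax Optimal under Every Hereditary Coverage Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ candidate Q-functions and $n$ off-policy transitions, we want to pick a candidate that predicts the return of a target policy, with no parameters to tune. LSTD-Tournament (Liu et al., 2025) does this with an error governed by the smallest singular values of certain $2\times2$ matrices. These can vanish even when the data cover every state. We give a hyperparameter-free selector, *Level-Set Tournament*, that retains this guarantee and adds one whose coverage parameter does not depend on the candidates.

Call a coverage condition *hereditary* if it survives state splitting and state aggregation. Examples are on-policy sampling, pushforward and one-step concentrability, and bounds on divergences or operator norms of the transition kernel. We determine the minimax error of model selection under *every* hereditary condition, up to logarithmic factors and including the dependence on the horizon. It equals the error of the hardest two-candidate problem with known dynamics. Our selector attains it under all of these conditions at once, without being told which one holds.

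## 1 Introduction

Offline reinforcement learning relies on off-policy evaluation (OPE) to compare policies, and OPE algorithms have design choices of their own. Different choices produce different estimates $Q_1,\dots,Q_m$ of the target Q-function $Q^\pi$. We must then select one of them using held-out transitions. The natural criterion, the Bellman error, cannot be estimated without a second sample from the same state–action pair or an auxiliary function class.

Tournament methods avoid this problem by building test functions from pairs of candidates. Each existing method comes with its own notion of data coverage. BVFT (Xie and Jiang, 2021; Zhang and Jiang, 2021; Jia et al., 2024) assumes pushforward or aggregated concentrability and converges at rate $n^{-1/4}$. LSTD-Tournament (Liu et al., 2025) converges at rate $n^{-1/2}$ when its pairwise LSTD matrices are well conditioned. Pairwise Bellman validation (van der Laan et al., 2026) needs either a coercivity condition or accurate occupancy ratios.

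Liu et al. point out that their condition is poorly understood off-policy, and that its relation to concentrability is unclear. The variety of conditions also creates a tuning problem, since we do not know which one our data satisfy. **Can a single selector be optimal for all natural coverage conditions at once?**

We answer this question for every condition that has the property on which the analysis of BVFT rests: it remains true after states are aggregated. Our contributions are as follows.

1. **A new selector (Section 3).** Level-Set Tournament tests Bellman errors on the level sets of a convex function of two candidates. It satisfies the guarantee of LSTD-Tournament. It also satisfies a bound in terms of a modulus $\bar\omega$ that does not depend on the candidates, and this bound does not require realizability. In the realizable case, one consequence is an error of $\widetilde O\big(V_{\max}\sqrt{\bar C_\infty\log(m/\delta)/((1-\gamma)n)}\big)$, where $\bar C_\infty$ is a hereditary version of standard concentrability.
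2. **Simultaneous optimality (Section 4).** For every hereditary class of environments, the same selector matches a minimax lower bound up to logarithmic factors. The lower bound applies to estimators that know the dynamics and face only two candidates.
3. **Examples (Section 5).** Finding the minimax rate reduces to a deterministic calculation with occupancy measures. We illustrate this with parametric and slower rates, and we characterize the hereditary classes in which consistent selection is possible.

## 2 Preliminaries and the Selection Problem

**Markov Decision Process.** We consider a discounted MDP with transitions $P^\star$, mean reward $R$, discount $\gamma\in[0,1)$ and initial distribution $d_0$, together with a target policy $\pi$. The set $\mathcal X$ of state–action pairs $x=(s,a)$ is finite, but its size never enters our bounds. Write
$$P(x'|x)=P^\star(s'|s,a)\,\pi(a'|s'),\qquad \nu(x)=d_0(s)\,\pi(a|s),\qquad Q_P[R]=(I-\gamma P)^{-1}R .$$
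Then $Q^\pi=Q_P[R]$ is the fixed point of $\mathcal T^\pi f=R+\gamma Pf$, and the return is $J(\pi)=\mathbb E_\nu[Q^\pi]$. The discounted occupancy is $d_P=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$. We abbreviate $f(s',\pi)=\mathbb E_{a'\sim\pi(\cdot|s')}[f(s',a')]$.

**Rewards.** Rewards may be random. In the spirit of Jiang and Agarwal (2018), we assume only that $0\le r\le V_{\max}$ and $Q^\pi\le V_{\max}$. This includes the model of Liu et al., in which rewards are deterministic and at most $(1-\gamma)V_{\max}$. We rescale so that $V_{\max}=1$.

**Data and Coverage.** The dataset $\mathcal D$ consists of $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. We write $\mathbb E_\mu$ and $\mathbb E_{\mathcal D}$ for population and sample averages, and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. An *environment* is a tuple $(\mathcal X,\mu,P,\nu)$. It specifies neither rewards nor candidates. The standard concentrability coefficients are
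$$C_\infty(P)=\max_x \frac{d_P(x)}{\mu(x)},\qquad C_2(P)=\sum_x\frac{d_P(x)^2}{\mu(x)},$$
with the convention $0/0=0$.

**Model Selection.** We are given $Q_1,\dots,Q_m:\mathcal X\to[0,1]$, independent of $\mathcal D$. A selector outputs an index $\hat i$, and we estimate $J(\pi)$ by $J_{\hat i}=\mathbb E_\nu[Q_{\hat i}]$. Our upper bounds control the larger quantity
$$\mathrm{err}(\hat i):=\mathbb E_\nu|Q_{\hat i}-Q^\pi|\ \ge\ |J_{\hat i}-J(\pi)| .$$
The problem is *realizable* if $Q^\pi=Q_{i^\star}$ for some $i^\star$. In general we measure misspecification by $\varepsilon:=\min_i\|Q_i-\mathcal T^\pi Q_i\|_\mu$. The temporal-difference (TD) error of candidate $i$ is $\Delta_i:=Q_i(s,a)-r-\gamma Q_i(s',\pi)$.

**LSTD-Tournament.** This selector minimizes $\hat\ell_i:=\max_j|\mathbb E_{\mathcal D}[Q_j\Delta_i]|$. Let $A_{i,j}=\mathbb E_\mu[\varphi(s,a)(\varphi(s,a)-\gamma\varphi(s',\pi))^\top]$ with $\varphi=(Q_i,Q_j)^\top$. Theorem 2 of Liu et al. (2025) states that, under realizability and with probability at least $1-\delta$,
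$$|J_{\hat i}-J(\pi)|\le\max_{i\ne i^\star}\frac{24}{\sigma_{\min}(A_{i,i^\star})}\sqrt{\frac{\log(8m/\delta)}{n}}.\tag{1}$$

## 3 A New Model-Free Selector

We first explain why linear test functions are not enough and introduce our coverage parameter. We then describe the selector. All proofs are in Appendix B.

### 3.1 Limits of Linear Instruments and a New Coverage Parameter

Any function $w(s,a)$, called an *instrument*, gives a moment $\mathbb E_\mu[w\Delta_i]$ that can be estimated and that vanishes when $Q_i=Q^\pi$. Instruments that are linear in the candidates can miss a large error, as the following variant of an example of Tsitsiklis and Van Roy (1996) shows.

**Example 1.** There is one action, the states are $\pm1$ and $\pm2$, and $\gamma=3/4$. Positive states move to $2$ and negative states move to $-2$. The reward is $1/4$ at states $2$ and $-1$, and zero elsewhere. The process starts at $2$, and $\mu(\pm1)=1/3$, $\mu(\pm2)=1/6$.

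Take $Q_1(x)=Q^\pi(x)=1/2+x/4$ and $Q_2=1-Q_1$, so that $|J_2-J(\pi)|=1$. The Bellman residual of $Q_2$ equals $\pm1/4$ at $\pm1$ and $\mp1/4$ at $\pm2$. It is orthogonal in $L_2(\mu)$ to $1$, $Q_1$ and $Q_2$. Hence $\sigma_{\min}(A_{2,1})=0$ and (1) is vacuous, although every state has mass at least $1/6$.

**Aggregation.** BVFT instead uses the indicators of the cells of a partition $\phi$ of $\mathcal X$. Errors then propagate under the *aggregated kernel* $P_\phi$. This kernel replaces the row $P(\cdot|x)$ of each $x$ with $\mu(x)>0$ by the $\mu$-weighted average of the rows in its cell. It has the form $\Gamma P$, where $\Gamma$ belongs to
$$\mathcal M_\mu:=\{\text{Markov kernels }\Gamma\text{ on }\mathcal X:\ \mu\Gamma=\mu,\ \text{ and }\Gamma(x|x)=1\text{ whenever }\mu(x)=0\}.$$
Our analysis uses all the kernels $\Gamma P$. Section 4 shows that repeated aggregation already generates them.

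**The Modulus.** We measure coverage by how far apart the returns of two hard-to-distinguish reward functions can be. Call a pair $(R_0,R_1)$ *$\tau$-admissible* for $P$ if
$$0\le R_0\le R_1,\qquad Q_P[R_1]\le1,\qquad \big\|\sqrt{R_1}-\sqrt{R_0}\big\|_\mu\le\tau .$$
Its *gap* is $\mathbb E_\nu\big[Q_P[R_1-R_0]\big]$. Let $\omega_P(\tau)$ be the largest gap of a $\tau$-admissible pair. This is a Hellinger modulus of continuity in the sense of Donoho and Liu (1991). The *hereditary modulus* is
$$\bar\omega_P(\tau):=\sup_{\Gamma\in\mathcal M_\mu}\omega_{\Gamma P}(\tau).$$

**Proposition 1.** *The function $\omega_P$ is nondecreasing, and $\omega_P(a\tau)\le a\,\omega_P(\tau)$ for $a\ge1$. Moreover,*
$$\min\Big\{1,\frac{\tau}{\sqrt{1-\gamma}}\Big\}\ \le\ \omega_P(\tau)\ \le\ 2\tau\min\Big\{\sqrt{\frac{C_\infty(P)}{1-\gamma}},\ \frac{\sqrt{C_2(P)}}{1-\gamma}\Big\}.$$

### 3.2 Level-Set Tournament

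All constants in the selector are determined by $n$ and $\gamma$. Let
$$L=1+\log n,\qquad \alpha=\frac1L,\qquad \xi=\frac{\alpha(1-\gamma)}4,\qquad \mathcal G=\{(1-\xi)^k:k=0,1,\dots\}\cap[1/n,1],$$
and let $K=|\mathcal G|$. Since $(K-1)\xi\le\log n$, we have $K\le4L^2/(1-\gamma)$.

**The Potential.** We compare two values $y,z\in[0,2]$ through
$$\Psi(y,z)=\frac{|y-z|^{1+\alpha}}{b(y,z)^\alpha},\qquad b(y,z)=1+\frac{y+z}2-\frac{y^2+z^2}8 .$$
This function behaves like $|y-z|$, but it has a small amount of curvature in every direction. The curvature will pay for the variance of the TD errors.

For a pair of candidates, put $\psi_{ij}=\Psi(Q_i,Q_j)$ and $g_{ij}=\partial_1\Psi(Q_i,Q_j)$. Let $u_{ij}(x)$ be the largest element of $\mathcal G\cup\{0\}$ that does not exceed $\psi_{ij}(x)$. Note that $u_{ij}=u_{ji}$.

**The Instruments.** We use two families of profiles, one for upper level sets and one for arbitrary unions of levels:
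$$\mathcal H_1=\{u\mapsto t\,\mathbb 1[u\ge t]:\ t\in\mathcal G\},\qquad \mathcal H_2=\{u\mapsto u\,\mathbb 1[u\in B]:\ B\subseteq\mathcal G\}.$$
A profile $h$ defines the instrument $w^h_{ij}=\frac{\alpha}{400}\,h(u_{ij})\,g_{ij}$. Let
$$\mathcal W^1_{ij}=\{w^h_{ij}:h\in\mathcal H_1\}\cup\Big\{\pm\frac t{40}(Q_i-Q_j):t\in\mathcal G\Big\},\qquad \mathcal W^2_{ij}=\{w^h_{ij}:h\in\mathcal H_2\}.$$
With $p_1=\log(3K)$ and $p_2=K$, we have $|\mathcal W^k_{ij}|\le e^{p_k}$.

**The Loss.** Let $v_i=\Delta_i^2+1-\gamma$. The evidence that an instrument $w$ gives against $Q_i$ is
$$\widehat F_i(w)=\mathbb E_{\mathcal D}\big[w\Delta_i-w^2v_i\big].$$
Level-Set Tournament outputs an index $\hat i$ that minimizes
$$\widehat{\mathcal L}(Q_i)=\max\Big\{\frac29\hat\ell_i^{\,2},\ \ \max_{k\in\{1,2\}}\ \max_{j\in[m]}\ \max_{w\in\mathcal W^k_{ij}}\Big(\widehat F_i(w)-\frac{p_k}n\Big)\Big\}.\tag{2}$$
The maximum over $\mathcal H_1$ is computed by cumulative sums over levels. The maximum over $\mathcal H_2$ keeps the levels whose contribution is positive. The total cost is $O(m^2(n+K))$ arithmetic operations.

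To state the guarantee, we need one more coefficient. The level sets of $u_{ij}$ partition $\mathcal X$ into at most $K+1$ cells. Consider the environment on these cells with the induced $\mu$ and $\nu$ and transition probabilities $\Pr_{x\sim\mu}[x'\in B'\mid x\in B]$, where cells of zero mass are absorbing. Let $C_{ij}$ be its coefficient $C_\infty$. This is an aggregated concentrability coefficient of the kind studied by Jia et al. (2024).

**Theorem 1.** *Let $\delta\in(0,1]$ and*
$$\tau^2=\frac{\log(8mK/\delta)}n+\frac{\varepsilon^2}{1-\gamma}.$$
*With probability at least $1-\delta$, Level-Set Tournament satisfies*
$$\mathrm{err}(\hat i)\le15\,\bar\omega_P\big(29L^{3/2}\tau\big).\tag{3}$$
*If $Q^\pi=Q_{i^\star}$, then the following also hold on the same event.*

*(a)* $\displaystyle \mathrm{err}(\hat i)\le\max_{i\ne i^\star}\frac6{\sigma_{\min}(A_{i,i^\star})}\sqrt{\frac{\log(8m/\delta)}n}$.

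*(b)* $\displaystyle \mathrm{err}(\hat i)\le760\,L\,\max_{i\ne i^\star}\sqrt{\frac{C_{i,i^\star}\,(K+\log(8m/\delta))}{(1-\gamma)n}}$.

*(c) Suppose that $\kappa\in(0,1]$ satisfies $|\mathbb E_\mu[d\,(d-\gamma Pd)]|\ge\kappa\|d\|_\mu^2$ for every $d=Q_i-Q^\pi$. Then $\|Q_{\hat i}-Q^\pi\|_\mu\le23\,\tau/\kappa$.*

Combining (3) with Proposition 1 gives a bound in familiar terms.

**Corollary 1.** *Let $\bar C_q=\sup_{\Gamma\in\mathcal M_\mu}C_q(\Gamma P)$ for $q\in\{2,\infty\}$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat i)\le870\,L^{3/2}\,\tau\,\min\Big\{\sqrt{\frac{\bar C_\infty}{1-\gamma}},\ \frac{\sqrt{\bar C_2}}{1-\gamma}\Big\}.$$

**Proof Idea.** Suppose that two candidates both have small loss, and let $u=u_{ij}$. Convexity of $\Psi$ shows that $u-\gamma Pu$ cannot be noticeably positive on average over any upper level set of $u$. A minimax argument then finds a kernel $\Gamma\in\mathcal M_\mu$ for which the *positive part* of $u-\gamma\Gamma Pu$ is small. This step lets $K$ threshold tests do the work of all $2^K$ tests on unions of levels.

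Finally, we use $u$ to build two reward functions that are hard to distinguish under $\Gamma P$ and whose returns differ by at least $\mathbb E_\nu[u]/2$. Thus any large error of the selector yields a hard two-point problem.

**Comparison to LSTD-Tournament.** Part (a) is the bound (1) with a smaller constant, so nothing is lost. The bound (3) is unaffected by collinear candidates, and it allows misspecification. In Example 1 we have $\bar C_\infty\le6$, so it gives error $\widetilde O(n^{-1/2})$ where (1) gives nothing. For $\varepsilon=0$, the second term in Corollary 1 has the form of the guarantee that Liu et al. obtain from candidate *models* (their Theorem 3), with $\bar C_2$ in place of $C_2$.

**Comparison to Later Work.** Amortila et al. (2026) replace $\sigma_{\min}(A)$ in the analysis of LSTDQ by a sharper coefficient, which still requires $A$ to be invertible. The condition in part (c) is the coercivity condition of van der Laan et al. (2026), specialized to the realizable case. Both conditions fail in Example 1. Van der Laan et al. also treat dependent data and prove oracle inequalities in $L_2$ distance, and we do not claim to improve those results.

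**Comparison to BVFT.** Under pushforward concentrability, Corollary 1 improves the rate from $n^{-1/4}$ to $\widetilde O(n^{-1/2})$ (see Section 5). Part (b) gives the same rate in $n$ under an aggregated coefficient. Our partition differs from that of BVFT, so the two aggregated coefficients are not formally comparable.

## 4 Optimality under Every Hereditary Condition

Fix $\gamma$. We identify a coverage condition with the nonempty class $\mathcal C$ of environments that satisfy it. We call $\mathcal C$ **hereditary** if it is closed under two operations.

- **Splitting.** Append to the state a label drawn independently from a fixed finite distribution. This is done in $\mu$, in $\nu$ and in every row of $P$. The policy and the dynamics ignore the current label.
- **Aggregation.** Replace $P$ by $P_\phi$ for any partition $\phi$, keeping $\mathcal X$, $\mu$ and $\nu$.

Splitting only adds irrelevant noise to the observations. Closure under aggregation is the property that Xie and Jiang (2021) prove for pushforward concentrability in order to analyze BVFT. Each of the following conditions is hereditary:

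- on-policy sampling, $\mu=d_P$, and stationarity, $\mu P=\mu$;
- initial coverage, $\nu\le C\mu$, and one-step concentrability, $\mu P\le C\mu$;
- pushforward concentrability, $P(\cdot|x)\le C\mu$ for all $x$;
- a bound on the maximum or the $\mu$-average of any $f$-divergence $D_f(P(\cdot|x)\,\|\,\mu)$;
- a bound on the operator norm of $P:L_p(\mu)\to L_q(\mu)$, for any $p,q\in[1,\infty]$.

Indeed, aggregation preserves $\mu P$, replaces rows by averages of rows, and composes $P$ with a contraction of $L_q(\mu)$. Splitting changes none of the quantities involved. Unions and intersections of hereditary classes are again hereditary.

Let $\omega_{\mathcal C}(\tau)$ be the supremum of $\omega_P(\tau)$ over the environments in $\mathcal C$. The next lemma shows that, within a hereditary class, passing from $\omega$ to $\bar\omega$ costs nothing.

**Lemma 1.** *If $\mathcal C$ is hereditary, then every environment in $\mathcal C$ satisfies $\bar\omega_P(\tau)\le\omega_{\mathcal C}(\tau)$ for all $\tau$.*

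An *instance* over $\mathcal C$ consists of an environment in $\mathcal C$, rewards as in Section 2, and $m$ candidates that include $Q^\pi$.

**Theorem 2.** *Let $\mathcal C$ be any hereditary class, let $m\ge2$ and $n\ge1$, and put $\Lambda=29L^{3/2}\sqrt{\log(8mKn)}$. Then*
$$\frac1{16}\,\omega_{\mathcal C}\Big(\frac1{\sqrt n}\Big)\ \le\ \inf_{\widehat J}\ \sup\ \mathbb E|\widehat J-J(\pi)|\ \le\ \sup\ \mathbb E|J_{\hat i}-J(\pi)|\ \le\ 16\,\omega_{\mathcal C}\Big(\frac\Lambda{\sqrt n}\Big).$$
*The suprema are over instances over $\mathcal C$, and $\hat i$ is the output of Level-Set Tournament. The infimum is over all estimators that are given the data, the candidates and the environment.*

By Proposition 1, the two ends differ by a factor of at most $256\Lambda$. This factor is polylogarithmic in $n$, $m$ and $1/(1-\gamma)$, and it does not depend on $\mathcal C$. The selector does not depend on $\mathcal C$ either.

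**Deterministic Rewards.** The lower bound above uses random rewards. It has a counterpart in the model of Liu et al., where rewards are deterministic, known and at most $1-\gamma$.

Given an environment and a function $\ell:\mathcal X\to[0,1]$, define a *goal MDP* as follows. Add an absorbing goal state with reward $1-\gamma$, and set all other rewards to zero. From $x$, the process moves to the goal with probability $\ell(x)$ and otherwise follows $P(\cdot|x)$. The estimator does not know $\ell$. All candidates take the known value $1$ at the goal.

**Proposition 2.** *Theorem 2 remains true for realizable goal MDPs over $\mathcal C$, with the constant $1/16$ in the lower bound replaced by $\gamma/(200L)$.*

## 5 Exemplification of the Guarantees

**Between On-policy and Pushforward Coverage.** Suppose that $\nu\le C\mu$ and $P=P_1+P_2$, where $P_1$ and $P_2$ are nonnegative and
$$P_1(\cdot|x)\le C\mu\ \text{ for all }x,\qquad \mu P_2\le\beta\mu,\qquad\gamma\beta<1 .$$
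The part $P_2$ may be deterministic, as in a chain that often stays in place. The pushforward coefficient can then grow with $|\mathcal X|$.

Every $\Gamma P$ satisfies the same condition. By induction, $\nu(\Gamma P)^t\le C(1+\beta+\dots+\beta^t)\mu$, which gives $\bar C_\infty\le C/(1-\gamma\beta)$. Under realizability, Corollary 1 therefore gives
$$\mathrm{err}(\hat i)=\widetilde O\Big(\sqrt{\frac{C\log(m/\delta)}{(1-\gamma)(1-\gamma\beta)\,n}}\Big).$$
The case $\beta=0$ is pushforward concentrability.

**Slower Rates.** The selector is also near-optimal when the rate $n^{-1/2}$ is unattainable. Let $\mathcal C$ be defined by $\nu\le\beta\mu$ and $\mu P\le\beta\mu$, where $\beta\ge2$ and $\gamma^2\beta>1$. Put $\theta=\log(1/\gamma)/\log\beta$, so that $\theta<1/2$. We show in Appendix B.7 that $\omega_{\mathcal C}(\tau)\asymp\tau^{2\theta}$ as $\tau\to0$, with constants depending on $\gamma$ and $\beta$. The minimax error is thus $n^{-\theta}$ up to logarithmic factors.

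**When Selection Is Possible.** For hereditary classes, the obvious necessary condition is also sufficient.

**Corollary 2.** *Let $\mathcal C$ be hereditary and fix $m\ge2$. The minimax error in Theorem 2 tends to zero as $n\to\infty$ if and only if*
$$\lim_{p\to0}\ \sup\{d_P(B):\ (\mathcal X,\mu,P,\nu)\in\mathcal C,\ B\subseteq\mathcal X,\ \mu(B)\le p\}=0 .$$
*In that case, Level-Set Tournament is uniformly consistent over $\mathcal C$.*

## 6 Limitations, Open Questions, and Conclusion

Under any hereditary coverage condition, selecting among $m$ candidates with unknown dynamics is only logarithmically harder than selecting between two candidates with known dynamics. One selector achieves this for all such conditions. We close with the limits of this result.

**Non-hereditary Conditions.** Bounded $C_\infty(P)$ is not a hereditary condition. By itself it does not permit polynomial sample complexity under realizability (Foster et al., 2022; Jia et al., 2024). Outside hereditary classes Theorem 1 still applies, but we make no optimality claim.

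**Logarithms and Constants.** We do not know the smallest possible value of $\Lambda$ in Theorem 2. The factor $\sqrt{\log m}$ is unnecessary for some classes. For example, when $\mu=d_P$ the return can be estimated by averaging rewards. We have not optimized the constants in (2), and we have not evaluated the selector empirically.

## A Other Related Works

**Aggregation and Lower Bounds.** The work closest to Theorem 2 is that of Jia et al. (2024). They show that aggregated concentrability governs OPE under realizability, through upper and lower bounds that differ polynomially in the target accuracy. We instead consider classes that are closed under aggregation, and we obtain bounds that match up to logarithms. The tournament structure and the kernel $P_\phi$ come from Xie and Jiang (2021).

**Instruments.** Pairwise differences are used as instruments by Liu et al. (2025) in their experiments, and by van der Laan et al. (2026), who combine them with a quadratic penalty. Threshold instruments are classical in specification testing (Stute, 1997), and they resemble the Scheffé sets of density estimation (Devroye and Lugosi, 2001). Van der Laan and Kallus (2025) check Bellman errors on the level sets of a single value predictor.

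**Horizon Dependence.** The factor $(1-\gamma)^{-1/2}$ in Corollary 1 is the one that total-variance arguments give in tabular problems (Azar et al., 2013). Xi and Xie (2026) show, for policy optimization, that this saving is lost under ordinary concentrability with function approximation. We encode the total-variance argument in the potential $\Psi$, in the style of Burkholder's method (see Foster et al., 2018). A related idea, contraction of the Bellman operator in Hellinger distance, is used by Ayoub et al. (2024) under Bellman completeness.

**Other Tools.** Lemma 4 is a weighted form of the majorization theorem of Hardy, Littlewood and Pólya (1934). Lemma 5 uses the Snell envelope from optimal stopping. Lemma 1 rests on the fact that iterated conditional expectations can approximate rearrangements, which is known in other forms (Cherny and Grigoriev, 2007). We prove the version we need by the classical counter-current exchange.

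## B Proofs

### B.1 Proof of Proposition 1

Monotonicity is immediate. Let $(R_0,R_1)$ be $a\tau$-admissible with $a\ge1$, and put $R_0'=R_1-(R_1-R_0)/a$. Concavity of the square root gives $\sqrt{R_1}-\sqrt{R_0'}\le(\sqrt{R_1}-\sqrt{R_0})/a$. So $(R_0',R_1)$ is $\tau$-admissible, and its gap is $1/a$ times the original gap. This proves the scaling inequality.

The constant pair $(0,1-\gamma)$ is $\sqrt{1-\gamma}$-admissible and has gap $1$. Together with scaling and monotonicity, this gives the lower bound.

For the upper bounds, the gap of a $\tau$-admissible pair equals $\mathbb E_{d_P}[R_1-R_0]/(1-\gamma)$, and
$$R_1-R_0\le2\sqrt{R_1}\,\big(\sqrt{R_1}-\sqrt{R_0}\big).$$
Since $\mathbb E_{d_P}[R_1]\le1-\gamma$, the Cauchy–Schwarz inequality under $d_P$ gives the first bound. Since $R_1\le Q_P[R_1]\le1$, we also have
$$\|R_1-R_0\|_\mu\le2\tau,\tag{4}$$
and the Cauchy–Schwarz inequality under $\mu$ gives the second bound. ∎

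### B.2 Lemmas for Theorem 1

The first lemma holds for every individual transition.

**Lemma 2.** *Fix $i,j$ and let $u=u_{ij}$. Then $|g_{ij}|\le5/2$ and $|Q_i-Q_j|\le4u+5/n$. For every tuple $(s,a,r,s')$,*
$$(1-\xi)\Big(u-\gamma u(s',\pi)-\frac1n\Big)\le\Big(g_{ij}\Delta_i-\frac{\alpha u}{16}v_i\Big)+\Big(g_{ji}\Delta_j-\frac{\alpha u}{16}v_j\Big),\tag{5}$$
*where functions without an argument are evaluated at $(s,a)$.*

*Proof.* On $[0,2]^2$ the function $b$ is concave and nondecreasing in each argument, with $b(0,0)=1$ and $1\le b\le2$. Write $\psi=\psi_{ij}$, which takes values in $[0,1]$. By the definition of the grid,
$$u\le\psi,\qquad(1-\xi)\psi\le u+1/n.\tag{6}$$

*The two bounds.* We have
$$\partial_1\Psi=(1+\alpha)\,\mathrm{sgn}(y-z)\Big(\frac{|y-z|}b\Big)^\alpha-\frac{\alpha\Psi}b\Big(\frac12-\frac y4\Big),$$
so $|g_{ij}|\le2+1/2$. If $|y-z|\ge1/n$, then $(|y-z|/b)^\alpha\ge(en)^{-1/L}=1/e$. Therefore $|Q_i-Q_j|\le e\psi+1/n$. By (6) and $\xi\le1/4$, this is at most $4u+5/n$.

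*Curvature.* The function $G(d,b)=|d|^{1+\alpha}b^{-\alpha}$ is the perspective of $|d|^{1+\alpha}$. It is therefore convex and differentiable on $\mathbb R\times(0,\infty)$, and $\partial_bG=-\alpha G/b$. For $q,\tilde q\in[0,2]^2$ we have the identity
$$b(\tilde q)=b(q)+\nabla b(q)\cdot(\tilde q-q)-\|\tilde q-q\|_2^2/8 .$$
Substituting it into the tangent inequality for $G$, and using $b\le2$, gives
$$\Psi(\tilde q)\ge\Psi(q)+\nabla\Psi(q)\cdot(\tilde q-q)+\frac{\alpha\Psi(q)}{16}\|\tilde q-q\|_2^2.\tag{7}$$
In particular, $\Psi$ is convex.

*Contraction.* Let $r,y,z\in[0,1]$. Monotonicity and concavity of $b$ give
$$b(r+\gamma y,r+\gamma z)\ge b(\gamma y,\gamma z)\ge\gamma b(y,z)+1-\gamma\ge\frac{1+\gamma}2\,b(y,z).$$
We also have $\big(\frac{2\gamma}{1+\gamma}\big)^\alpha\le1-\alpha\frac{1-\gamma}{1+\gamma}\le1-2\xi\le(1-\xi)^2$. Hence
$$\Psi(r+\gamma y,r+\gamma z)\le\gamma(1-\xi)^2\,\Psi(y,z).\tag{8}$$

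*Conclusion.* Take $q=(Q_i,Q_j)(s,a)$ and $\tilde q=q-(\Delta_i,\Delta_j)$, so that $\tilde q$ is the pair of TD targets. By (8), Jensen's inequality over $a'\sim\pi(\cdot|s')$, and (6),
$$\Psi(\tilde q)\le\gamma(1-\xi)^2\psi(s',\pi)\le(1-\xi)\big(\gamma u(s',\pi)+1/n\big).$$
Symmetry of $\Psi$ gives $\nabla\Psi(q)=(g_{ij},g_{ji})$. So (7) and $\psi\ge u$ imply
$$(1-\xi)\Big(u-\gamma u(s',\pi)-\frac1n\Big)+\xi u\le g_{ij}\Delta_i+g_{ji}\Delta_j-\frac{\alpha u}{16}(\Delta_i^2+\Delta_j^2).$$
Since $\xi u\ge2(1-\gamma)\cdot\alpha u/16$, inequality (5) follows. ∎

Next, define the population quantity $F_i(w):=\mathbb E_\mu[w\Delta_i-4w^2v_i]$.

**Lemma 3.** *Fix $i$, an instrument with $|w|\le1/40$, and $a>0$. Each of the following holds with probability at least $1-e^{-a}$:*
$$\widehat F_i(w)\le\frac{\|Q_i-\mathcal T^\pi Q_i\|_\mu^2}{2(1-\gamma)}+\frac an,\qquad\qquad F_i(w)\le\widehat F_i(w)+\frac an .$$

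*Proof.* Let $X=w\Delta_i$ and $Y=X-w^2v_i=X-X^2-(1-\gamma)w^2$. We have $|\Delta_i|\le2$ and $v_i\le5$, so $|X|\le1/20$ and $w^2v_i\le1/320$.

Let $B=Q_i-\mathcal T^\pi Q_i$, so that $\mathbb E[\Delta_i\mid x]=B(x)$. The inequality $e^{X-X^2}\le1+X$, valid for $X\ge-1/2$, gives
$$\mathbb E[e^Y\mid x]\le\exp\big(wB-(1-\gamma)w^2\big).$$
The exponent is at most $\min\{1,\,B^2/(4(1-\gamma))\}$. Since $e^t\le1+2\max\{t,0\}$ for $t\le1$, we get $\mathbb E[e^Y]\le\exp\big(\|B\|_\mu^2/(2(1-\gamma))\big)$.

In the other direction, $Y^2\le2X^2+2(w^2v_i)^2\le3w^2v_i$. Since $e^{-Y}\le1-Y+Y^2$ for $|Y|\le1$, we get $\mathbb E[e^{-Y}]\le1-F_i(w)\le e^{-F_i(w)}$.

Both claims now follow from the Chernoff bound. ∎

The third lemma turns tests that are monotone in $u$ into control of a positive part.

**Lemma 4.** *For any $u:\mathcal X\to[0,1]$ and $f:\mathcal X\to\mathbb R$,*
$$\min_{\Gamma\in\mathcal M_\mu}\mathbb E_\mu\big[u\,(u-\Gamma f)_+\big]\le\sup_h\ \mathbb E_\mu\big[h(u)(u-f)\big],$$
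*where $h$ ranges over the nondecreasing functions on $[0,1]$ with $0\le h(t)\le t$.*

*Proof.* The left side equals $\min_\Gamma\max_{0\le z\le u}\mathbb E_\mu[z(u-\Gamma f)]$, where $z$ ranges over functions on $\mathcal X$. The objective is affine in each variable, and both domains are convex and compact. By the minimax theorem, it suffices to find a suitable $\Gamma$ for each fixed $z$.

Let $z^\uparrow$ and $u^\uparrow$ be the quantile functions of $z$ and $u$ under $\mu$. Since $z\le u$, we have $z^\uparrow\le u^\uparrow$. Draw $U$ uniformly from $(0,1)$. Given $U$, draw independently
$$X\sim\mu\big(\cdot\mid z=z^\uparrow(U)\big),\qquad Y\sim\mu\big(\cdot\mid u=u^\uparrow(U)\big).$$
Both $X$ and $Y$ have law $\mu$. The conditional law of $Y$ given $X$, extended by the identity on points of zero mass, therefore defines a kernel $\Gamma\in\mathcal M_\mu$.

For each value $t$ that $u$ takes with positive probability, let $h(t)=\mathbb E[z^\uparrow(U)\mid u^\uparrow(U)=t]$. The level sets of $u^\uparrow$ are ordered intervals, so $h$ is nondecreasing, and $0\le h(t)\le t$. Extend $h$ to $[0,1]$ as a step function that is zero below the smallest such value.

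By construction, $\mathbb E[z(X)\mid Y]=h(u(Y))$. Hence
$$\mathbb E_\mu[z\,\Gamma f]=\mathbb E[z(X)f(Y)]=\mathbb E_\mu[h(u)f].$$
The rearrangement inequality gives $\mathbb E_\mu[zu]\le\mathbb E[z^\uparrow(U)u^\uparrow(U)]=\mathbb E_\mu[h(u)u]$. Subtracting, we obtain $\mathbb E_\mu[z(u-\Gamma f)]\le\mathbb E_\mu[h(u)(u-f)]$. ∎

The last lemma builds an admissible pair from $u$.

**Lemma 5.** *Consider any environment with kernel $P'$. Let $u:\mathcal X\to[0,1]$ and $D=(u-\gamma P'u)_+$.*

*(i) We have $\mathbb E_\nu[u]\le2\,\omega_{P'}\big(\|D\|_\mu/\sqrt{8(1-\gamma)}\big)$.*

*(ii) If $u$ takes no value in $(0,1/n)$, then $\mathbb E_\nu[u]\le2\,\omega_{P'}\big(\sqrt{L\,\mathbb E_\mu[uD]/8}\big)$.*

*Proof.* The map $f\mapsto\max\{u,\gamma P'f\}$ is a sup-norm contraction of $[0,1]^{\mathcal X}$. Let $\bar u$ be its fixed point, and let $\rho=\bar u-\gamma P'\bar u$. Then $\rho\ge0$ and $u\le\bar u=Q_{P'}[\rho]\le1$. Wherever $\rho>0$, we have $\bar u=u>0$ and $\rho\le D$.

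Take any $R_0\ge0$ with $Q_{P'}[R_0]\le1/2$, and put $R_1=R_0+\rho/2$. Then $Q_{P'}[R_1]\le1$, and the gap is $\mathbb E_\nu[\bar u]/2\ge\mathbb E_\nu[u]/2$. The two rewards agree where $\rho=0$. Elsewhere,
$$\big(\sqrt{R_1}-\sqrt{R_0}\big)^2\le\frac{\rho^2}{16R_0}.\tag{9}$$
Choosing $R_0=(1-\gamma)/2$ proves (i).

For (ii), let $\chi(t)=nt$ on $[0,1/n]$ and $\chi(t)=1+\log(nt)$ for $t\ge1/n$. This function is increasing, concave and differentiable, with $\chi(0)=0$ and $\chi(1)=L$. Choose
$$R_0=\frac{\chi(\bar u)-\gamma P'\chi(\bar u)}{2L},$$
so that $Q_{P'}[R_0]=\chi(\bar u)/(2L)\le1/2$. By concavity and $\chi(0)=0$,
$$\gamma P'\chi(\bar u)\le\chi(\gamma P'\bar u)=\chi(\bar u-\rho)\le\chi(\bar u)-\chi'(\bar u)\rho .$$
Hence $R_0\ge\chi'(\bar u)\rho/(2L)\ge0$. Wherever $\rho>0$ we have $\bar u=u\ge1/n$, and so $\chi'(\bar u)=1/u$. The right side of (9) is then at most $Lu\rho/8\le LuD/8$. ∎

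### B.3 Proof of Theorem 1

Let $i^\star$ attain the minimum in the definition of $\varepsilon$. In the realizable case, take it to be the index of $Q^\pi$. Put
$$\iota=\log\frac{6m^2}\delta,\qquad\tau_1=\tau,\qquad\tau_2^2=\frac{K+\log(8m/\delta)}n+\frac{\varepsilon^2}{1-\gamma}.$$

**Concentration.** By Lemma 2, every instrument in $\mathcal W^k_{ij}$ is bounded by $1/40$. Apply both parts of Lemma 3 to each of them, with $a=\iota+p_k$. Since $Q_j\Delta_i\in[-2,1]$, Hoeffding's inequality also gives
$$\big|\mathbb E_{\mathcal D}[Q_j\Delta_i]-\mathbb E_\mu[Q_j\Delta_i]\big|\le\sqrt{9\iota/(2n)}\tag{10}$$
with probability at least $1-2e^{-\iota}$. Each ordered pair $(i,j)$ contributes failure probability at most $6e^{-\iota}$. So all of these bounds hold together with probability at least $1-\delta$, and we work on this event.

Since $|\mathbb E_\mu[Q_j\Delta_{i^\star}]|\le\varepsilon$, we have $\frac29\hat\ell_{i^\star}^{\,2}\le\frac49\varepsilon^2+2\iota/n$. Together with the first part of Lemma 3, this gives
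$$\widehat{\mathcal L}(Q_{\hat i})\le\widehat{\mathcal L}(Q_{i^\star})\le\frac{\varepsilon^2}{2(1-\gamma)}+\frac{2\iota}n .$$
The second part of Lemma 3 then shows that, for $i\in\{\hat i,i^\star\}$, every $j$ and every $w\in\mathcal W^k_{ij}$,
$$F_i(w)\le\frac{\varepsilon^2}{2(1-\gamma)}+\frac{3\iota+2p_k}n\le6\tau_k^2.\tag{11}$$

**The Level-Set Inequality.** Let $(i,j)=(\hat i,i^\star)$, $u=u_{ij}$ and $h\in\mathcal H_k$. Since $0\le h(u)\le u$ and $|g_{ij}|\le5/2$,
$$4(w^h_{ij})^2\le\frac{\alpha h(u)}{400}\cdot\frac{\alpha u}{16},$$
and the same holds for $w^h_{ji}$. Multiplying (5) by $\alpha h(u)/400$ and taking expectations gives
$$\frac{\alpha(1-\xi)}{400}\,\mathbb E_\mu\Big[h(u)\Big(u-\gamma Pu-\frac1n\Big)\Big]\le F_i(w^h_{ij})+F_j(w^h_{ji})\le12\tau_k^2 .$$
Because $1-\xi\ge3/4$ and $1/n\le\tau_k^2$, we obtain
$$\mathbb E_\mu\big[h(u)(u-\gamma Pu)\big]\le6401\,L\,\tau_k^2\qquad\text{for all }h\in\mathcal H_k,\ k\in\{1,2\}.\tag{12}$$

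**Proof of (3).** Let $t_l=(1-\xi)^l$ for $0\le l<K$, and let $t_K=0$. Any profile $h$ as in Lemma 4 can be written on $\mathcal G\cup\{0\}$ as
$$h(u)=\sum_{l<K}a_l\,t_l\,\mathbb 1[u\ge t_l],\qquad a_l=\frac{h(t_l)-h(t_{l+1})}{t_l}\ge0 .$$
Summation by parts and $h(t)\le t$ give
$$\sum_{l<K}a_l=h(1)+\sum_{l=1}^{K-1}h(t_l)\Big(\frac1{t_l}-\frac1{t_{l-1}}\Big)\le1+(K-1)\xi\le L .$$
By (12) with $k=1$ and Lemma 4 with $f=\gamma Pu$, some $\Gamma\in\mathcal M_\mu$ therefore satisfies
$$\mathbb E_\mu\big[u\,(u-\gamma\Gamma Pu)_+\big]\le6401\,L^2\tau^2 .$$

Write $\Omega=\bar\omega_P(29L^{3/2}\tau)$. Since $6401/8\le29^2$, Lemma 5(ii) gives $\mathbb E_\nu[u]\le2\Omega$. Proposition 1 gives $1/n\le\Omega$. By Lemma 2,
$$\mathbb E_\nu|Q_{\hat i}-Q_{i^\star}|\le4\,\mathbb E_\nu[u]+5/n\le13\,\Omega.\tag{13}$$

It remains to bound the error of $Q_{i^\star}$. The function $u^\star=|Q_{i^\star}-Q^\pi|$ takes values in $[0,1]$ and satisfies $u^\star-\gamma Pu^\star\le|Q_{i^\star}-\mathcal T^\pi Q_{i^\star}|$. Lemma 5(i) gives $\mathbb E_\nu[u^\star]\le2\omega_P(\tau)\le2\Omega$. Adding this to (13) proves (3).

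**Proof of (a).** When $\varepsilon=0$, we have $\frac29\hat\ell_{i^\star}^{\,2}\le\iota/n$ by (10), and hence $\widehat{\mathcal L}(Q_{i^\star})\le\iota/n$. So $\hat\ell_{\hat i}\le\sqrt{9\iota/(2n)}$. Using (10) again,
$$\max_j|\mathbb E_\mu[Q_j\Delta_{\hat i}]|\le\sqrt{18\iota/n}\le6\sqrt{\log(8m/\delta)/n}.$$
The vector $A_{\hat i,i^\star}(1,-1)^\top$ has coordinates $\mathbb E_\mu[Q_{\hat i}\Delta_{\hat i}]$ and $\mathbb E_\mu[Q_{i^\star}\Delta_{\hat i}]$, and its Euclidean norm is at least $\sqrt2\,\sigma_{\min}(A_{\hat i,i^\star})$. Therefore $\sigma_{\min}(A_{\hat i,i^\star})\le6\sqrt{\log(8m/\delta)/n}$.

If $\hat i\ne i^\star$, the right side of (a) is thus at least $1\ge\mathrm{err}(\hat i)$. If $\hat i=i^\star$, the error is zero.

**Proof of (b).** Let $P'$ be the kernel on the level sets of $u$ that defines $C_{\hat i,i^\star}$, and view $u$ as a function on these cells. On cells of positive mass, $P'u=\mathbb E_\mu[Pu\mid u]$. Apply (12) with $k=2$ to the set of levels at which $u>\gamma P'u$. This gives
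$$\mathbb E_\mu\big[u\,(u-\gamma P'u)_+\big]\le6401\,L\,\tau_2^2 .$$
As in (13), Lemma 5(ii) yields $\mathrm{err}(\hat i)\le13\,\omega_{P'}(29L\tau_2)$. Proposition 1 and $13\cdot58\le760$ complete the proof.

**Proof of (c).** If $\kappa<4/(3n)$, the bound exceeds $1$ and there is nothing to prove. Otherwise $\mathcal G$ contains some $t\in[3\kappa/4,\kappa]$. Let $d=Q_{\hat i}-Q^\pi$, so that $\mathbb E_\mu[d\,\Delta_{\hat i}]=\mathbb E_\mu[d(d-\gamma Pd)]$. Take $w=\pm td/40$ with the sign of this moment. Since $v_{\hat i}\le5$, inequality (11) gives
$$6\tau^2\ge F_{\hat i}(w)\ge\frac t{40}\Big(\kappa-\frac t2\Big)\|d\|_\mu^2\ge\frac{\kappa^2}{86}\|d\|_\mu^2 .$$
Hence $\|d\|_\mu\le23\tau/\kappa$. ∎

### B.4 Proof of Lemma 1

Fix an environment in $\mathcal C$ and a kernel $\Gamma\in\mathcal M_\mu$. We show that $\mathcal C$ contains splittings of environments $(\mathcal X,\mu,P_N,\nu)$ with $P_N\to\Gamma P$.

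**Reduction to Swaps.** The weights $\mu(x)\Gamma(y|x)$ form a circulation on the support of $\mu$. They therefore decompose into finitely many simple directed cycles $c$, including loops, with weights $a_c>0$.

Give $\mathcal X\times[0,1]$ the measure $\mu\otimes\mathrm{Leb}$. For each $x$ with $\mu(x)>0$, cut $\{x\}\times[0,1]$ into intervals called *pieces*, one of mass $a_c$ for each cycle $c$ through $x$. Cut each piece into $N$ intervals of equal mass, called *parts*. Split the environment using as labels the common refinement of all these intervals, with their lengths as probabilities. Every part is now a set of state–action pairs of an environment in $\mathcal C$.

Initially each piece of $x$ carries the row of $x$. Suppose that each piece instead carried the row of the next piece on its cycle. The average row over the pieces of $x$ would then be that of $(\Gamma P)(\cdot|x)$. This reassignment is a composition of swaps between pieces of equal mass, and the number of swaps does not depend on $N$.

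**An Approximate Swap.** Let $U$ and $W$ be pieces of equal mass, each carrying a constant row, with parts $U_1,\dots,U_N$ and $W_1,\dots,W_N$. For $(k,l)\in[N]^2$ in lexicographic order, aggregate the cell $U_k\cup W_l$ and leave all other pairs as singletons. Then aggregate the cells $U$ and $W$.

Afterwards $U$ carries a fraction $\eta_N$ of its original row and a fraction $1-\eta_N$ of the original row of $W$. The symmetric statement holds for $W$, because aggregation preserves the average row over $U\cup W$.

To bound $\eta_N$, place a particle in a uniformly random part $U_k$. Whenever its part is aggregated with another part, move it to one of the two with equal probability. At every stage, the probability that the particle is in a given part is $1/N$ times the fraction of the original row of $U$ in that part. So $\eta_N$ is the probability that the particle ends in $U$.

After taking part in step $(k,l)$, the particle next takes part in step $(k,l+1)$ if it is in $U_k$, and in step $(k+1,l)$ if it is in $W_l$. It ends in $U$ exactly when the second index exceeds $N$ before the first one does. Starting from $(k,1)$, this has the probability of at least $N$ heads in $2N-k$ fair coin tosses. By Hoeffding's inequality,
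$$\eta_N\le\frac1N\sum_{k=1}^Ne^{-k^2/(4N)}\le\frac2{\sqrt N}.$$

**Conclusion.** Perform all the swaps approximately. Then, for each $x$, aggregate all copies of $x$. The result lies in $\mathcal C$, and it is a splitting of an environment $(\mathcal X,\mu,P_N,\nu)$ with $P_N\to\Gamma P$. Rows of points with $\mu(x)=0$ are unchanged, as they are under $\Gamma$.

Let $(R_0,R_1)$ be $\tau$-admissible for $\Gamma P$. Divide both functions by $\max\{1,\|Q_{P_N}[R_1]\|_\infty\}$, which tends to $1$. The rescaled pair is $\tau$-admissible for $P_N$. Extended to ignore the label, it is $\tau$-admissible in the split environment with the same gap. This gap converges to the original one, so $\omega_{\Gamma P}(\tau)\le\omega_{\mathcal C}(\tau)$. ∎

### B.5 Proof of Theorem 2

**Upper Bound.** Apply (3) with $\varepsilon=0$ and $\delta=1/n$, and then Lemma 1. The error is always at most $1$, so the failure event contributes at most $1/n$ to the expectation. By Proposition 1, $1/n\le\omega_{\mathcal C}(\Lambda/\sqrt n)$.

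**Lower Bound.** We use Le Cam's two-point method. For distributions $p,q$, let $H^2=\sum(\sqrt p-\sqrt q)^2$. Recall that $H^2$ is subadditive over products and that $\mathrm{TV}\le H$. For Bernoulli laws with means $p,q\le1/2$, we have $|\sqrt{1-p}-\sqrt{1-q}|\le|\sqrt p-\sqrt q|$, and so
$$H^2\big(\mathrm{Ber}(p),\mathrm{Ber}(q)\big)\le2(\sqrt p-\sqrt q)^2.\tag{14}$$
Suppose that two instances share their environment and candidates, have returns $J^0$ and $J^1$, and have single-sample $H^2\le1/(4n)$. Then their datasets satisfy $\mathrm{TV}\le1/2$. Every estimator therefore has
$$\max_{k\in\{0,1\}}\mathbb E_k|\widehat J-J^k|\ge\frac{|J^1-J^0|}2\,(1-\mathrm{TV})\ge\frac{|J^1-J^0|}4.\tag{15}$$

Take an environment in $\mathcal C$ and a $\frac1{2\sqrt n}$-admissible pair with gap $g$. In instance $k\in\{0,1\}$, let the reward be Bernoulli with mean $R_k(x)/2\le1/2$, independent of the next state. In both instances, use the candidates $Q_P[R_0]/2$ and $Q_P[R_1]/2$, repeated if $m>2$.

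By (14), the single-sample $H^2$ is at most $1/(4n)$. The returns differ by $g/2$, so (15) gives risk at least $g/8$. Taking the supremum and using Proposition 1, the minimax risk is at least
$$\frac18\,\omega_{\mathcal C}\Big(\frac1{2\sqrt n}\Big)\ge\frac1{16}\,\omega_{\mathcal C}\Big(\frac1{\sqrt n}\Big).\qquad∎$$

### B.6 Proof of Proposition 2

**Upper Bound.** Let $P_\ell$ be the kernel of the goal MDP. All candidates agree at the goal, so $u=0$ there and $P_\ell u\le Pu$ on $\mathcal X$. Inequality (12) for $P_\ell$ therefore implies (12) for $P$. The derivation of (13) and the upper bound in Appendix B.5 then apply unchanged.

**Lower Bound.** Take a $\frac1{2\sqrt n}$-admissible pair with gap $g$. By Proposition 1, it is enough to consider $g\ge1/(2n)$. Let $\rho=R_1-R_0$ and $c=1/(10L)$. Instance $k\in\{0,1\}$ uses $\ell=cR_k$, and the candidates are the two value functions. By (14), the single-sample $H^2$ is at most $1/(4n)$.

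On $\mathcal X$, the value functions satisfy $V_k=\gamma cR_k+\gamma(1-cR_k)PV_k$. Hence $V_k\le c\,Q_P[R_k]\le c$, and
$$V_1-V_0=\gamma c\rho\,(1-PV_1)+\gamma(1-cR_0)\,P(V_1-V_0).$$
Unrolling this identity gives $J^1-J^0\ge\gamma c(1-c)\,G(-c)$, where
$$G(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\rho(x_t)\prod_{l<t}\big(1+sR_0(x_l)\big)\Big]$$
and $(x_t)$ is the chain with kernel $P$ started from $\nu$.

We bound $G(-c)$ by the argument of Khasminskii's lemma. The operator $Tf:=Q_P[\gamma R_0\,Pf]$ has sup-norm at most $1$. Expanding the product gives
$$G(1/2)=\sum_{j\ge0}2^{-j}\,\mathbb E_\nu\big[T^jQ_P[\rho]\big]\le2 .$$
Let $\widetilde{\mathbb E}$ denote expectation over a time $t$ and a path, reweighted by $\gamma^t\rho(x_t)/g$. This is a probability measure because $G(0)=g$. Put $Z=\sum_{l<t}R_0(x_l)$.

Since $1+y/2\ge e^{y/3}$ on $[0,1]$, Jensen's inequality gives $\exp(\widetilde{\mathbb E}[Z]/3)\le2/g\le4n$. Thus $\widetilde{\mathbb E}[Z]\le5L$, and
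$$G(-c)\ge g\big(1-c\,\widetilde{\mathbb E}[Z]\big)\ge g/2 .$$
It follows that $J^1-J^0\ge\gamma g/(25L)$. By (15), the risk is at least $\gamma g/(100L)$. Taking the supremum over $g$ and using Proposition 1 proves the claim. ∎

### B.7 Proofs for Section 5

**Slower Rates.** Let $\tau\le1/2$ and $T=\lceil\log_\beta(1/\tau^2)\rceil$, so that $\gamma^T\asymp\tau^{2\theta}$. Every environment in the class has $\nu P^t\le\beta^{t+1}\mu$. By (4), the gap of a $\tau$-admissible pair is at most
$$2\tau\sum_{t<T}\gamma^t\beta^{(t+1)/2}+\gamma^T .$$
This is $O(\gamma^T)$, because $\gamma\sqrt\beta>1$ and $\tau\beta^{T/2}\le\sqrt\beta$.

For the reverse bound, take the deterministic cycle $0\to1\to\dots\to T\to0$, started at $0$, with $\mu(t)\propto\beta^{-t}$. It satisfies $\mu P\le\beta\mu$. It also satisfies $\nu\le\beta\mu$, since $\mu(0)\ge1-1/\beta\ge1/\beta$. The pair $(0,(1-\gamma)\mathbb 1_{\{T\}})$ is $\tau$-admissible, and its gap is at least $(1-\gamma)\gamma^T$. ∎

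**Proof of Corollary 2.** Since $\Lambda/\sqrt n\to0$, Theorem 2 reduces the corollary to showing that its condition is equivalent to $\lim_{\tau\to0}\omega_{\mathcal C}(\tau)=0$.

For any set $B$, the pair $(0,(1-\gamma)\mathbb 1_B)$ is $\sqrt{\mu(B)}$-admissible and has gap $d_P(B)$. So the condition is necessary.

Conversely, take a $\tau$-admissible pair and let $B=\{R_1-R_0>\sqrt\tau\}$. By (4) and Markov's inequality, $\mu(B)\le4\tau$. The gap is at most $(\sqrt\tau+d_P(B))/(1-\gamma)$, which tends to zero uniformly over $\mathcal C$ under the condition. ∎
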